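# Approximating 0-1 Knapsack with Few Distinct Profits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the 0-1 knapsack problem with integer data, $n$ items, capacity $W$, and $m$ distinct profits. Chan (2018) gave a $(1+\varepsilon)$-approximation algorithm with running time $\tilde O(n+m/\varepsilon^{3/2})$. We give a deterministic algorithm with running time $\tilde O(n+m/\varepsilon)$ on the word RAM, where the hidden factors are polylogarithmic in $n$, $1/\varepsilon$, and $\log W$. In particular, we obtain an $\tilde O(n/\varepsilon)$ bound.

Let $\rho$ be the exponent of $(\min,+)$-convolution. Our algorithm beats the recent $\tilde O(n+(1/\varepsilon)^\rho)$ bound of Chen, Lian, Mao, and Zhang (2026) when $m\ll(1/\varepsilon)^{\rho-1}$, though not for larger $m$.

## 1 Introduction

An instance of the *0-1 knapsack* problem consists of a capacity $W$ and $n$ items with weights $w_i\le W$ and profits $p_i$. All of these will be positive integers. The task is to find a most profitable subset of weight at most $W$. A *fully polynomial-time approximation scheme* (FPTAS) comes within a factor $1+\varepsilon$ of the optimum in time polynomial in the input size and $1/\varepsilon$.

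Ibarra and Kim [12] gave the first FPTAS. Much of the recent progress starts from a paper of Chan [6], who groups the items by profit and combines the $m$ groups by $(\max,+)$-convolution. His main theorem [6, Theorem 3] does this in $\tilde O(n+m/\varepsilon^{3/2})$ time. Rounding makes $m=\tilde O(1/\varepsilon)$, so the resulting exponent of $1/\varepsilon$ is $5/2$.

That exponent was then lowered to $12/5$ [6], $9/4$ [13], $11/5$ [10], and $2$ [7, 18]. After the discovery of truly subquadratic $(\min,+)$-convolution [3], Chen, Lian, Mao, and Zhang [8] showed that any convolution exponent $\rho$ carries over to knapsack. The value they quote, due to Zhou, is $\rho=1.961$ for polynomially bounded integers. Reductions in the other direction are also known [9, 16], so the worst case over all $m$ is now a question about convolution.

| running time | reference | year |
|---|---|---|
| $O(n^2/\varepsilon)$ | Lawler [17] | 1979 |
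| $\tilde O(n^{3/2}/\varepsilon)$ (randomized) | Chan [6, Corollary 12] | 2018 |
| $\tilde O(n+m^2/\varepsilon)$ | see [6, Lemma 2(ii)] | 2018 |
| $\tilde O(n+m/\varepsilon^{3/2})$ | Chan [6, Theorem 3] | 2018 |
| $\tilde O(n+(1/\varepsilon)^2)$ | Chen et al. [7], Mao [18] | 2024 |
| $\tilde O(n+(1/\varepsilon)^\rho)$ | Chen et al. [8] | 2026 |
| $\tilde O(n+m/\varepsilon)$ | Section 5 | |

**Table 1** Selected FPTASs for $n$ items with $m$ distinct profits. The last bound assumes integer data and also hides a power of $\log\log W$.

These advances do not settle the dependence on $m$. When $m=\varepsilon^{-1/2}$ and $n=1/\varepsilon$, for example, the best earlier entry in Table 1 is the general bound $(1/\varepsilon)^\rho$.

In this paper, we reduce the bound in Chan's theorem to $\tilde O(n+m/\varepsilon)$ for integer data, at the price of a $(\log\log W)^{O(1)}$ factor. In the example above, this gives exponent $3/2$. As in Chan's theorem, all capacities are approximated at once. The same algorithm yields the bound $\tilde O(n/\varepsilon)$, which is listed as an open problem in [7]. It also recovers $\tilde O(n+(1/\varepsilon)^2)$ without additive combinatorics.

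The algorithm adds one group at a time and simplifies the current function after each addition. Normally the $m$ simplifications would have errors that add up. Two ideas overcome this.

- We maintain a piecewise-linear upper bound, and allow each point an error that depends on the binary expansions of the slopes next to it. Simplification raises a point only if it also raises that point's allowance, and there are only logarithmically many allowances.
- We simplify a convolution without constructing it. A few extreme-point queries suffice in each horizontal strip, and the queries of all strips can be answered together by matrix searching.

Sparsification without accumulating error was known for subset sum [14, 5], and Mao [18] developed a version for knapsack based on convex hulls. These are the closest precedents we know for the first idea. The use of concavity for items of equal profit comes from [15, 6]. Also related is Ashvinkumar's recent near-linear-time approximation algorithm for restricted shortest paths [4]. Knapsack is a special case of that problem, but the standard reduction creates $\Theta(n)$ edges regardless of $m$.

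## 2 Preliminaries

We use the functional language of [6]. "Monotone" means nondecreasing, and the *complexity* of a step function is its number of steps. A function $\tilde f$ *approximates* $f$ with factor $1+\varepsilon$ if $\tilde f\le f\le(1+\varepsilon)\tilde f$. We write
$$(f\oplus g)(x)=\max_{x'}\,\bigl(f(x')+g(x-x')\bigr).$$

A step function $g$ is *$p$-uniform and pseudo-concave* if it has breakpoints $0=W_0<W_1<\dots<W_\ell$ with nondecreasing differences, equals $-\infty$ for $x<0$, and rises to $jp$ at $W_j$. For such a $g$ and any monotone $u$,
$$(u\oplus g)(x)=\max_{0\le j\le\ell}\,\bigl(u(x-W_j)+jp\bigr).\tag{1}$$
For items that all have profit $p$, the optimal profit as a function of the capacity has this form, with $W_j$ the sum of the $j$ smallest weights. For a general instance, it is the $\oplus$ of $m$ such functions.

We work on a word RAM in which $n$, $\lceil1/\varepsilon\rceil$, and each input number fit in a word. The $\tilde O$ notation hides factors polylogarithmic in $n$, $1/\varepsilon$, and $\log W$, and in Theorem 4 also in $B/A$. We assume that $\varepsilon$ is a sufficiently small power of two.

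Our main outside tool is the SMAWK algorithm.

**Fact 1** ([2]). *Suppose that a matrix satisfies the Monge property $M[h,c]+M[h',c']\le M[h,c']+M[h',c]$ for all $h<h'$ and $c<c'$. Then all its row minima can be found with a number of operations and entry evaluations linear in the number of rows plus columns.*

## 3 Keeping Errors from Accumulating

Fix a power of two $b$. Until Theorem 4, we aim for additive error $O(\varepsilon b)$ on values up to $b$.

**Slopes.** Let $K$ be the smallest power of two with $K\ge2m/\varepsilon$. Let $s_0$ be the largest power of two with $s_0\le\varepsilon b/(mW)$. Define
$$s_{eK+h}=s_0\,2^e(1+h/K)\qquad(e\ge0,\ 0\le h<K),$$
so that $s_i<s_{i+1}\le(1+1/K)s_i$. Let $D$ be the smallest integer for which $s_{\max}:=s_{2^D-1}\ge(m+1)b$. Then
$$D=O(\log(m/\varepsilon)+\log\log W)\quad\text{and}\quad s_{\max}/s_0\le(mW/\varepsilon)^{O(1)}.$$
For $0<i<2^D$, put $s_{i-1/2}=(s_{i-1}+s_i)/2$. At the two ends, put $s_{-1/2}=s_0$ and $s_{2^D-1/2}=s_{\max}$. Finally, set
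$$\eta=\varepsilon b/D\qquad\text{and}\qquad\tau=\varepsilon b/m.$$

**Chains.** A *chain* is a continuous piecewise-linear function on an interval, with finitely many edges. Each edge carries a *label* $i\in\{0,\dots,2^D-1\}$ and has slope in $[s_{i-1/2},s_{i+1/2}]$. Adjacent edges may be collinear. A chain is *proper* if every edge with label $i$ has slope exactly $s_i$.

A *curve* is a chain that rises from $-\infty$ to $b$ and has slope $s_{\max}$ wherever it is negative. We extend a curve to the right by the constant $b$.

**Ranks.** Let $\nu(i)$ be the largest $j\le D$ such that $2^j$ divides $i$. Consider a point of a chain, other than an endpoint, with label $a$ on its left and label $c$ on its right. If $a>c$, the point is a *peak*, and it *crosses* each integer $\mu$ with $c<\mu\le a$. The *rank* of the point is
$$\begin{cases}D-1-\max\{\nu(\mu):c<\mu\le a\}&\text{if }a>c,\\ D+\nu(a)&\text{if }a=c,\\ \infty&\text{if }a<c.\end{cases}$$
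Peaks thus have ranks $0,\dots,D-1$, and points inside edges have ranks $D,\dots,2D$. A peak has rank at least $k$ exactly when it crosses no multiple of $2^{D-k}$.

Let $G$ be a continuous monotone function. A point $(x,y)$ of rank $r$ is *$G$-sound* if
$$y\le G(x)+\eta r.$$
A chain is $G$-sound if all its points other than endpoints are. By continuity, it suffices to check peaks and interiors of edges. Continuity and monotonicity also show that a $G$-sound curve $u$ satisfies
$$u\le G+2D\eta=G+2\varepsilon b\quad\text{everywhere}.\tag{2}$$

Ranks are defined so that taking an upper envelope cannot lower them.

**Fact 2.** *Let $U$ be a chain and $v$ a proper chain, with $U\ge v$ on both sides of $x$ and $U(x)=v(x)$. If $U$ has a peak at $x$ crossing $\mu$, then so does $v$. The rank of $U$ at $x$ is at least that of $v$. Hence, if $v$ is $G$-sound at $x$, so is $U$.*

**Proof.** Let $(a,c)$ and $(a',c')$ be the labels of $U$ and $v$ at $x$. The left slope of $U$ is at most $s_{a'}$ and its right slope is at least $s_{c'}$. So $a\le a'$ and $c\ge c'$. If $a<c$, there is nothing to prove. Otherwise $a'\ge a\ge c\ge c'$. Then either all four labels agree, or $v$ has a peak that crosses every integer in $(c,a]$. ◀

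We will need to make a curve proper again and to keep its coordinates short. This is the only step whose errors add up, and each of them is only $O(\varepsilon b/m)$.

**Lemma 1.** *Given a $G$-sound curve $U$ with $E$ edges, we can compute a proper $(G+3\tau)$-sound curve $u\ge U$ with $\tilde O(E)$ arithmetic operations. The vertices of $u$ correspond to distinct vertices of $U$, and corresponding heights differ by at most $3\tau$.*

**Proof.** Regard the point of height $0$ as a vertex. Let $X_0<\dots<X_q$ be the $x$-coordinates of the vertices from height $0$ to height $b$. Let $\omega$ be the largest power of two with $(q+1)\omega s_{\max}\le\tau/2$, and round each $X_e$ up to a multiple $X'_e$ of $\omega$.

Define a continuous function $\bar u$ that follows the initial ray of $U$ until $X'_0$. On $[X'_{e-1},X'_e]$ it has slope $s_i$, where $i$ is the label of $U$ on $[X_{e-1},X_e]$. Edges of length zero disappear.

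Inside the intervals $[X_e,X'_e]$, the slopes of $\bar u$ and $U$ differ by at most $s_{\max}$. Elsewhere they differ by at most $1/K$ times the slope of $U$. Therefore
$$|\bar u-U|\le(q+1)\omega s_{\max}+b/K\le\tau\quad\text{on }(-\infty,X'_q].$$
Let $u$ be $\bar u+\tau$, stopped on reaching $b$. This is a proper curve with $U\le u\le U+2\tau$. For all $\tilde x\in(x-\omega,x]$ we have $u(x)\le U(\tilde x)+3\tau$, which gives the claim about heights.

Since $G$ is monotone, soundness at $x$ follows once we find such an $\tilde x$ whose rank in $U$ is at most the rank of $x$ in $u$. If $x$ is inside an edge, take $\tilde x$ inside the corresponding edge of $U$. If $x$ is a peak, let $\mu$ be the integer it crosses with the largest $\nu(\mu)$. One of the vertices rounded to $x$ must be a peak crossing $\mu$, and we take that vertex. ◀

## 4 Simplifying an Envelope with Few Queries

Consider a strip $y_0\le y\le y_1$ of height at most $\eta$. We are given finitely many proper $G$-sound chains, called *copies*, each crossing the strip from bottom to top. In this section, the edges and peaks of a copy are those in the open strip, and "sound" means $G$-sound. The upper envelope $v$ of the copies enters the strip at $(x_0,y_0)$ and leaves it at $Z=(x_1,y_1)$. It is sound by Fact 2.

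A *block* of size $2^j$ is a set of labels of the form $[h2^j,(h+1)2^j)$. For $0<\mu<2^D$, let $I(\mu)=[\mu,\mu+2^{\nu(\mu)})$. If $\mu$ is the first label in the upper half of a block, then $I(\mu)$ is that upper half.

We may access the copies only through the following queries. The last two return nothing if there is no candidate.

- **Ends** returns $x_0$ and $x_1$.
- **First**$(k)$ returns $\xi_k$, the infimum of the $x$-coordinates of all points of rank at most $k$ on copies in the open strip. If there are no such points, $\xi_k=\infty$.
- **Peak**$(\mu,\sigma)$, for $\sigma\in\{s_{\mu-1/2},s_\mu\}$, considers the copies having an edge with label in $I(\mu)$. Among their peaks that cross $\mu$, it returns one maximizing $y-\sigma x$.
- **Edge**$(\gamma)$ considers the edges with label $\gamma$ that are not preceded by a peak on their copy. It returns the highest line containing such an edge.

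The restriction to $I(\mu)$ ensures that a copy with few edges is a candidate for only a few queries. This will matter in Section 5.

**Lemma 2.** *With $O(D^2)$ queries and $D^{O(1)}$ arithmetic operations, we can compute a sound chain $U\ge v$ from $(x_0,y_0)$ to $Z$ that has $O(D^2)$ edges.*

**Proof.** First obtain $x_0$, $x_1$, and
$$x_0=\xi_{2D}\le\dots\le\xi_0\le\xi_{-1}:=\infty.$$
If $\xi_k$ is finite, soundness of the copies gives $G(\xi_k)\ge y_0-\eta k\ge y_1-\eta(k+1)$. Consequently:

$(\ast)$ *A point with $x\ge\xi_k$, $y\le y_1$, and rank at least $k+1$ is sound.*

Let $x^*=\min\{\xi_{D-1},x_1\}$, and note that $x^*>x_0$. No copy has a peak to the left of $x^*$, so $v$ is convex on $[x_0,x^*]$. We build a convex chain up to $x^*$ and a concave chain after it.

**The convex part.** Call a line of positive slope *safe* if it is on or below $v$ at some point of $[x^*,x_1]$. A safe line has height at most $y_1$ for $x\le x^*$. We record three sources of safe lines.

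(a) A line of positive slope through $Z$ is safe.

(b) A line of positive slope through a peak of a copy is safe. If the peak is in the range $[x^*,x_1]$, it is on or below $v$. Otherwise it is to the right of $Z$ and lower than $Z$, so the line passes below $Z$.

(c) A line returned by Edge is on or below $v$ throughout $[x_0,x^*]$, and so is safe. Indeed, it supports the initial convex portion of its copy, which ends no earlier than $x^*$. To the left of that portion, the line has height at most $y_0$.

Give a line of slope $s_i$ the label $i$. For $j=D,D-1,\dots,0$, we define $U$ on the interval
$$[x',x'']=[\xi_{D+j},\,\min\{\xi_{D+j-1},x_1\}],$$
skipping it if it has no interior. These intervals cover $[x_0,x^*]$ from left to right. Over the interior of the $j$-th interval, every edge of a copy has a label divisible by $2^j$.

We maintain a safe line $\lambda$ that passes through the current endpoint $P$ of $U$ and contains the last edge of $U$, if there is one. Before round $j<D$, its label is divisible by $2^{j+1}$. Initially, $\lambda$ is the line of slope $s_0$ through $(x_0,y_0)$. In round $D$ we have $v=\lambda$, and we set $U=\lambda$.

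In round $j<D$, start with the set of lines $\mathcal L=\{\lambda\}$ and the block of all labels. While the block has size greater than $2^{j+1}$, do the following.

1. Let $\mu$ be the first label of its upper half. Let $L_\mu$ be the lowest line of slope $s_\mu$ that is on or above both $Z$ and the answer to Peak$(\mu,s_\mu)$.
2. If $L_\mu$ passes on or below $P$, add it to $\mathcal L$ and move to the lower half.
3. Otherwise, add the parallel line through $P$ and move to the upper half.

The search ends in a block $[\alpha,\alpha+2^{j+1})$. Put $\gamma=\alpha+2^j$, add the answer to Edge$(\gamma)$, and let $U$ be the upper envelope of $\mathcal L$ on $[x',x'']$.

By (a)–(c), all lines of $\mathcal L$ are safe and pass on or below $P$. Since $\lambda$ passes through $P$, the chain stays continuous and convex. Its last line has a label divisible by $2^j$ and becomes the new $\lambda$.

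We check that $U\ge v$. For all but finitely many $x\in(x',x'')$, the point $(x,v(x))$ is inside an edge of a copy that agrees with $v$ nearby. The label $i$ of this edge is divisible by $2^j$, so there are three cases.

- CASE 1: $i\le\alpha$. Some line of $\mathcal L$ passes through $P$ with slope at least $s_\alpha$. It is $\lambda$ if $\alpha=0$, and otherwise it is the last line added in step 3. By convexity, $v(x)\le v(x')+s_i(x-x')$, so the point is on or below this line.
- CASE 2: $i=\gamma$. Since $x<x^*$, the edge is a candidate for Edge$(\gamma)$, so it is on or below the returned line.
- CASE 3: $i\ge\alpha+2^{j+1}$. Then $i\in I(\mu)$ for some $L_\mu$ added in step 2. Follow the copy to the right while its labels are at least $\mu$. Along the way, $y-s_\mu x$ does not decrease. We stop either at a candidate for Peak$(\mu,s_\mu)$, or on the top of the strip, at or to the right of $Z$. In both cases we stop on or below $L_\mu$, so we also started on or below it.

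An edge of $U$ on the line from Edge$(\gamma)$ coincides with $v$ by (c), and is therefore sound. All other edges of this round have rank at least $D+j+1$ and are sound by $(\ast)$. There are no peaks.

If $x^*=x_1$, safety forces $U$ to end at $Z$, and we are done. So assume that $x^*=\xi_{D-1}<x_1$, and let $P=(x^*,U(x^*))$.

**The concave part.** On $[x^*,x_1]$, let $C$ be the lower envelope of two lines: the line through $P$ of slope $s_{\max}$, and the line through $Z$ of slope $s_0$. Both are on or above $v$ there, so the first passes on or above $Z$. The second passes on or above $P$, because $\lambda$ is safe and has slope at least $s_0$. Thus $C$ runs from $P$ to $Z$.

We modify $C$ in rounds $k=0,\dots,D-1$. The following invariant holds before round $k$:

> $C\ge v$ is a concave chain from $P$ to $Z$ with nonincreasing labels. Each of its peaks of rank $r<k$ is sound and has $x\ge\xi_r$.

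Let $\xi=\min\{\xi_{k-1},x_1\}$. Peaks of rank $k$ with $x\ge\xi$ already meet the next invariant, by $(\ast)$. If $C$ has no peak of rank $k$ over $(x^*,\xi)$, the round does nothing.

Otherwise, note that the invariant excludes peaks of smaller rank over $(x^*,\xi)$. So the labels there lie in one block of size $2^{D-k}$. Let $\mu$ be the first label of its upper half, and put $\sigma=s_{\mu-1/2}$. There is exactly one peak of rank $k$ over $(x^*,\xi)$, namely the peak $X$ crossing $\mu$. The quantity $y-\sigma x$ is nondecreasing along $C$ before $X$ and nonincreasing after $X$.

Let $Q=(\xi,C(\xi))$. Among $P$, $Q$, and the answer to Peak$(\mu,\sigma)$, choose $z$ maximizing $y-\sigma x$, breaking ties in favor of $P$ and $Q$. Let $L$ be the line of slope $\sigma$ through $z$.

If $z\notin\{P,Q\}$, then $z$ lies over $(x^*,\xi)$, and hence on or below $C$. To see this, recall that no peak of a copy is to the left of $x^*$. A peak at $x^*$ is no better than $P$. A peak over $[\xi,x_1]$ is on or below $C$, so it is no better than $Q$. A peak beyond $x_1$ is no better than $Z$, which is no better than $Q$.

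Next, $L\ge v$ on $[x^*,\xi]$. This is clear if $v(x)-\sigma x$ is maximized at an endpoint. Otherwise it is maximized at a peak crossing $\mu$, since no edge of $v$ has slope $\sigma$. By Fact 2, some copy has a peak there that crosses $\mu$. This peak is to the left of $\xi_{k-1}$, so it crosses no multiple of $2^{D-k}$. Its left label is therefore in $I(\mu)$, and it was a candidate for the query.

Replace $C$ by $L$ on the subinterval of $[x^*,\xi]$ where $L\le C$. This subinterval includes the $x$-coordinates of both $X$ and $z$. Label the new segment $\mu$ to the left of $z$ and $\mu-1$ to the right of $z$. Since $L\ge C$ beyond $\xi$, the new function is $\min\{C,L\}$. It is concave, lies on or above $v$, and still passes through $P$, $Q$, and $Z$.

The labels remain nonincreasing. Over $(x^*,\xi)$, they lie in the upper half of the block before $z$ and in the lower half after $z$. So only two points need to be checked for the next invariant.

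- If $z\notin\{P,Q\}$, then $z$ is now a peak of rank $k$. It is also a peak of a copy, and that peak crosses $\mu$ and so has rank at most $k$. Hence $z$ is sound and has $x\ge\xi_k$.
- If $Q\ne Z$, the left label at $Q$ has changed only within its block, so $Q$ crosses the same multiples of $2^{D-k}$ as before. If there are any, its rank is unchanged. If there are none, its rank is at least $k$, and $(\ast)$ applies.

Each round adds at most two edges. After the last round, all peaks of $C$ are sound. Its edges have rank at least $D$ and are sound by $(\ast)$.

**Joining the parts.** It remains to check the point $P$. Since $\lambda$ is safe, $\lambda(\hat x)\le v(\hat x)$ for some $\hat x\in[x^*,x_1]$. If $\hat x=x^*$, then $P$ is on $v$, and Fact 2 applies. Otherwise $C(\hat x)\ge\lambda(\hat x)$, so by concavity the first slope of $C$ is at least the slope of $\lambda$. The first label of $C$ is then at least the label of $\lambda$, and $P$ is not a peak.

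The convex part has $O(D)$ rounds, each with $O(D)$ queries and edges. The concave part has $O(D)$ queries and edges in all. ◀

## 5 An Algorithm with Exponent 1

We now apply Lemma 2 to all strips simultaneously. Call a curve *sparse* if every horizontal band of height $\varepsilon b$ contains $O(D^3)$ of its vertices.

**Lemma 3.** *Let $u$ be a sparse, proper, $G$-sound curve. Let $g$ be $p$-uniform and pseudo-concave, with integer breakpoints, $p\ge\varepsilon b$, and values at most $b$. With $\tilde O(1/\varepsilon)$ arithmetic operations, we can compute a sparse, proper curve $u'\ge\min\{u\oplus g,b\}$ that is $((G\oplus g)+3\tau)$-sound.*

**Proof.** By (1), $u\oplus g$ is the upper envelope of the copies $u(x-W_j)+jp$ for $0\le j\le\ell$. Translation preserves ranks, so each copy is $(G\oplus g)$-sound. Let $v=\min\{u\oplus g,b\}$. Where $u\le0$ we have $v=u$, because $jp\le b\le s_{\max}W_j$ for $j\ge1$. Thus $v$ is a proper curve, and it is $(G\oplus g)$-sound by Fact 2.

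Put $q=\lceil p/\eta\rceil$ and $\delta=p/q\in[\eta/2,\eta]$. Let strip $h$ consist of the heights $[b-(h+1)\delta,\,b-h\delta]$. Apply Lemma 2 to each strip with $0\le h<\lceil b/\delta\rceil$. Concatenate the results, preceded by the initial ray of $v$, into a chain $U\ge v$.

On strip boundaries $U$ touches $v$, so it is sound there by Fact 2. Since its slopes are at most $s_{\max}$, it follows the initial ray up to height $0$. Hence $U$ is a $(G\oplus g)$-sound curve, and Lemma 1 turns it into $u'$. Each strip contributes $O(D^2)$ vertices, whose heights then move by at most $3\varepsilon b$. So $u'$ is sparse, with a constant that does not depend on $u$.

It remains to answer the queries. The part of copy $j$ in strip $h$ is a translate of the part of $u$ in strip $h+jq$. Since $\ell p\le b$, only $O(b/\delta)=\tilde O(1/\varepsilon)$ strips of $u$ are involved, and each contains $\tilde O(1)$ edges.

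Fix a *type* of query, meaning its name and its parameters. We count the two values of Ends as separate types. Answering a query of this type in strip $h$ amounts to finding
$$\min_{0\le j\le\ell}\,(\kappa_{h+jq}+W_j),\tag{3}$$
where $\kappa_c$ depends only on the type and on the part of $u$ in strip $c$:

- For Ends and First, $\kappa_c$ is the relevant $x$-coordinate on that part.
- For Peak and Edge, $\kappa_c$ is the minimum of $x-\bar y/\sigma$ over the candidates on that part. Here $\bar y$ is the height above the bottom of the strip, and $\sigma$ is the slope in the query.

We set $\kappa_c=\infty$ if there is no candidate.

A label belongs to at most $D$ sets $I(\mu)$. So each strip of $u$ has a finite $\kappa_c$ for only $\tilde O(1)$ types. We list all these values with $\tilde O(1/\varepsilon)$ operations, and sort them by type and by $c\bmod q$.

Run the algorithm of Lemma 2 in all strips in lockstep, one query per strip per step. In each step, group the strips by the type of their query and by $h\bmod q$. For one group, form a matrix whose rows are the strips $h$ of the group. Its columns are the strips $c$ with the same residue and a finite $\kappa_c$ for that type. Its entries are
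$$M[h,c]=\kappa_c+W_{(c-h)/q}.$$
Here we extend the convex sequence $W_0,\dots,W_\ell$ linearly in both directions, rising so steeply that it stays convex and every out-of-range entry exceeds every in-range entry. Convexity gives the Monge property. Fact 1 therefore evaluates (3) for the whole group, and an out-of-range minimum signals that there is no candidate.

In one step, all these matrices together have $\tilde O(1/\varepsilon)$ rows and columns. There are $O(D^2)$ steps. ◀

**Theorem 4.** *Suppose that each of $f_1,\dots,f_m$ is $p_i$-uniform and pseudo-concave for an integer $p_i$, has integer breakpoints in $[0,W]$, and has its positive values in $[A,B]$. Let their total complexity be $O(n)$. A deterministic algorithm running in $\tilde O(n+m/\varepsilon)$ time finds a monotone step function of complexity $\tilde O(1/\varepsilon)$ that approximates $f=f_1\oplus\dots\oplus f_m$ with factor $1+O(\varepsilon)$.*

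**Proof.** As in [6], we treat each power of two $b\in[A,2mB]$ separately.

The functions with $p_i<\varepsilon b$ are handled by the usual greedy method. View their steps as items, sort these by decreasing ratio of profit to weight, and take prefixes. The resulting step function is within one item of the fractional optimum. So it underestimates the $\oplus$ of these functions by at most $\varepsilon b$. Cap it at $b$ and round down to multiples of $\varepsilon b$, obtaining $g_0$.

From each remaining function, delete the steps above $b$, and call the results $g_1,\dots,g_{m'}$. The function $F=g_0\oplus\dots\oplus g_{m'}$ satisfies
$$F\le f,\qquad\text{and}\qquad F(x)\ge f(x)-2\varepsilon b\ \text{ whenever }f(x)\le b.\tag{4}$$

Let $\psi(x)=\min\{s_0x,s_{\max}x\}$ and $G_t=\psi\oplus g_0\oplus\dots\oplus g_t$. Each $G_t$ is continuous and monotone. For integers $x\in[0,mW]$, we claim that
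$$F(x)\le G_{m'}(x)\le F(x)+\varepsilon b.\tag{5}$$
Indeed, $G_{m'}(x)$ is the maximum of $F(x')+\psi(x-x')$ over the breakpoints $x'$ of $F$. The largest term with $x'\le x$ lies between $F(x)$ and $F(x)+s_0mW$. Every term with $x'\ge x+1$ is at most $(m+1)b-s_{\max}\le0$.

Start with $u_0=\min\{G_0,b\}$. This is a proper $G_0$-sound curve. It is sparse, because it has only two slopes and its peaks have heights that are distinct multiples of $\varepsilon b$. Apply Lemma 3 to $g_1,\dots,g_{m'}$ in turn. By induction, the $t$-th curve $u_t$ is at least $\min\{G_t,b\}$ and is $(G_t+3t\tau)$-sound. By (2),
$$\min\{G_{m'},b\}\le u_{m'}\le G_{m'}+5\varepsilon b.\tag{6}$$

For $x\ge0$, define $\tilde f_b(x)$ by rounding
$$\max\bigl\{0,\ u_{m'}(\min\{\lfloor x\rfloor,mW\})-6\varepsilon b\bigr\}$$
down to a multiple of $\varepsilon b$. For $x<0$, set $\tilde f_b(x)=-\infty$. This is a monotone step function with $O(1/\varepsilon)$ steps. The breakpoints of $f$ are integers in $[0,mW]$, so (4)–(6) give $\tilde f_b\le f$. They also give $\tilde f_b(x)\ge f(x)-9\varepsilon b$ whenever $f(x)\le b$.

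Return the upper envelope of the $O(\log(2mB/A))$ functions $\tilde f_b$. If $f(x)>0$, the scale with $b/2<f(x)\le b$ contributes at least $(1-18\varepsilon)f(x)$. Each scale takes $\tilde O(n+m/\varepsilon)$ arithmetic operations.

Finally, we bound the lengths of the numbers. Lemma 1 puts the $x$-coordinates of the vertices on a dyadic grid and makes the slopes dyadic. The initial ray only moves up by $\tau$, and the endpoint at height $b$ is determined by the last edge. So every $u_t$ has rational coordinates of $O(1)$ words.

Within Lemma 2, each new line either comes directly from a query answer or meets an earlier line at one of $x_0$, $x_1$, or the $\xi_k$. In the latter case, its intercept is the earlier intercept plus a rational of $O(1)$ words. There are $O(D)$ rounds, so all intercepts and vertices occupy $O(D)$ words. Each arithmetic operation therefore takes $\tilde O(1)$ time. ◀

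**Corollary 5.** *For 0-1 knapsack with integer data and $m$ distinct profits, there is a deterministic $(1+\varepsilon)$-approximation algorithm with running time*
$$\Bigl(n+\frac{\min\{m,1/\varepsilon\}}{\varepsilon}\Bigr)\cdot\Bigl(\log\frac n\varepsilon+\log\log W\Bigr)^{O(1)}.$$
*In particular, the running time is $\tilde O(n/\varepsilon)$.*

**Proof.** Remove the items of profit at most $\frac\varepsilon n\max_ip_i$, and keep only the leading $\log_2\frac1\varepsilon+1$ bits of every other profit. This loses a factor $1+O(\varepsilon)$ and leaves at most $\min\{m,O(\frac1\varepsilon\log\frac n\varepsilon)\}$ distinct profits. Group the items by profit and sort each group by weight. Apply Theorem 4 with $B/A=O(n^2/\varepsilon)$ and breakpoints at most $nW$. Evaluate the result at $W$, and adjust $\varepsilon$ by a constant factor. ◀

## 6 Closing Remarks

A subset achieving the approximation can be recovered by divide-and-conquer, in the manner of Hirschberg [11]. Split the profit groups into two halves, and approximate their functions by $\tilde f'$ and $\tilde f''$ using Theorem 4. Choose a breakpoint $x\in[0,W]$ of $\tilde f'$ that maximizes $\tilde f'(x)+\tilde f''(W-x)$, and recurse with capacities $x$ and $W-x$. For a single group, take the lightest items that fit. Each of the $O(\log m)$ levels costs $\tilde O(n+m/\varepsilon)$ time and loses a factor $1+O(\varepsilon)$, so it suffices to divide $\varepsilon$ by $O(\log m)$.

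Under the Strong Exponential Time Hypothesis, subset sum with target $T$ cannot be solved in $T^{1-\delta}2^{o(n)}$ time for any constant $\delta>0$ [1]. Under that hypothesis, the term $m/\varepsilon$ therefore cannot be replaced by $m/\varepsilon^{1-\delta}$.

Two questions remain. Can subquadratic convolution be combined with our method to reach $\tilde O(n+m^{\rho-1}/\varepsilon)$ time, which would subsume both Corollary 5 and the bound of [8]? And can the dependence on $\log\log W$ be removed, so that the result holds for real weights, as Chan's theorem does?
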